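# Many Parameters, Few Tasks: The Exact Capacity of Replay-Free, Gradient-Free Continual Learning on Random Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) move a model far in directions that the current task does not constrain, and this drift damages earlier tasks. We ask how well any gradient-free learner can do. In our model, $K$ quadratic tasks of rank $r$, with independent Gaussian Jacobians, arrive in sequence. The learner evaluates each task's scalar loss $q$ times, with $o(r)$ bits of precision, and cannot return to an earlier task. Its memory, computation and number of parameters are unlimited. We determine the optimal final loss as $K,r\to\infty$ with $Kr/q\to\lambda$, for every bounded curvature spectrum. For equal curvatures, the fraction of the initial loss that must remain is $(\sqrt{1+\lambda^2}-1)/\lambda$. Given enough parameters and logarithmic precision, z-scored ES with a growing population, tuned step sizes and decay toward the previous checkpoint attains the optimum. For equal curvatures the decay is unnecessary. The optimal schedule leaves each task partly unfitted, while ES that fits each task completely has loss exponential in $\lambda$.

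## 1 Introduction

Evolution Strategies can fine-tune large language models from scalar rewards alone (Qiu et al., 2025). This makes them a candidate for continual learning, where one model is adapted to a stream of tasks and must retain all of them.

The evidence on retention is mixed. Hoy, Wang and Pan (2026) trained a model on four tasks in sequence. ES was competitive with the gradient-based method GRPO when its iterations were limited, and degraded earlier tasks when run longer. They traced this to a random walk in the flat directions of a low-rank quadratic landscape. Schweighofer et al. (2026) then reduced the drift by weight decay and concluded that the forgetting is largely avoidable. Both studies concern particular update rules. A different learner might store every reward it has seen, infer which directions the old tasks use, and avoid them. How many tasks can the best gradient-free learner retain, and how close does ES come?

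We answer both questions for a randomly oriented version of the quadratic landscapes of Hoy et al., without replay and with finite-precision scalar rewards. In the limit of many tasks of large rank, the answer is determined by the curvature spectrum and the *load*

$$
\lambda=\frac{(\text{number of tasks})\times(\text{rank of a task})}{\text{evaluations per task}} .
$$

Additional parameters do not raise this capacity. Gradient descent behaves differently: its interference between the same tasks vanishes as the number of parameters grows.

Our contributions, all within this model and limit, are:

1. An explicit lower bound on the final loss of every adaptive learner, including the trade-off against damage to held-out tasks.
2. A proof that z-scored ES with anchored decay attains the bound as its population grows. A population of 30 needs at most about 5% more evaluations than the best learner.
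3. For equal curvatures, closed forms for the optimal loss, the drift that every optimal learner must incur, and the exponential cost of running ES until each task is fitted.

## 2 Related Work

**Evolution strategies and forgetting.** Abdi et al. (2026) reported forgetting under ES. Hoy et al. (2026) derived the random-walk law for its drift and controlled forgetting through the iteration budget. Anchored weight decay is due to Schweighofer et al. (2026). We use it with a decreasing rate and move the anchor after each task. Dailey et al. (2026) analyze the signal and noise in one ES step, Shu et al. (2026) compare the forgetting of norm-matched zeroth-order and first-order updates, and Pitzalis et al. (2026) study replay for ES empirically. These works do not bound the performance of all learners.

**Theory of continual learning.** Evron et al. (2022) and Lin et al. (2023) analyze forgetting in linear regression when each task is fully visible. Mori et al. (2025) optimize gradient-based training protocols by control theory. Chen et al. (2022) prove lower bounds on memory. Here memory is free, and the constraint is access to the tasks.

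**Derivative-free optimization.** The progress of ES on a single quadratic is classical (Beyer, 2001), and oracle lower bounds are known for a single objective (Jamieson et al., 2012; Duchi et al., 2015). To our knowledge, no earlier work determines the optimal loss over a sequence of black-box tasks. Our proofs use Gaussian conditioning on adaptive queries (as in Simchowitz et al., 2018) and the rectangle property of transcripts (Kushilevitz and Nisan, 1997). They also use the known fact that normalized updates with weight decay are Frank–Wolfe steps (Frank and Wolfe, 1956; Xie and Li, 2024).

## 3 Methodology

### 3.1 Sequential tasks

Let $\theta\in\mathbb R^d$ be the displacement from the base model. Task $k\in\{1,\dots,K\}$ has loss

$$
L_k(\theta)=\|U_k\theta-y_k\|_\Lambda^2,\qquad \|z\|_\Lambda^2=\sum_{a=1}^r s_az_a^2 .
$$

The matrices $U_k\in\mathbb R^{r\times d}$ have independent standard Gaussian entries. The targets $y_k\in\{-1,1\}^r$ are fixed. The curvatures $\Lambda=\operatorname{diag}(s_1,\dots,s_r)$ satisfy $0\le s_a\le S$ and $\sum_as_a=r$. Each task therefore has initial loss $r$, and its Hessian has rank at most $r$ and a uniformly random orientation.

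The final model is scored by

$$
\mathcal E(\theta)=\frac1{Kr}\sum_{k=1}^KL_k(\theta)+\kappa\|\theta\|^2,\qquad \kappa\ge0 .
$$

The base model has score $1$. The first term counts both underfitting and forgetting. The second measures held-out damage, since the expected loss of an unseen task rises by $r\|\theta\|^2$.

### 3.2 Gradient-free learners

A *learner* works in $K$ phases and makes $q$ evaluations in each. For an evaluation in phase $k$, it chooses a point $\theta$ and a measurable rounding rule with at most $2^b$ values, where $b\ge1$. It receives $L_k(\theta)$ rounded by that rule. After phase $K$ it outputs a vector $\hat\theta$.

Every choice may depend on all earlier answers, on a random seed, and on all problem data except the matrices $U_k$. There is no restriction on the norms of the queries or the output.

We take the limit

$$
K,r\to\infty,\qquad \frac{Kr}{q}\to\lambda\in(0,\infty),\qquad \frac br\to0,\qquad \frac1r\sum_a\delta_{s_a}\Rightarrow\nu, \tag{1}
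$$

with $S$ and $\kappa$ fixed. No relation between $K$ and $r$ is assumed.

### 3.3 Evolution strategies

ES with population size $N$ runs $T=\lfloor q/N\rfloor$ generations per task. Phase $k$ starts from the checkpoint $\theta_{k-1}$, with $\theta_0=0$, and an offset $x_0=0$. Generation $t$ evaluates the points $\theta_{k-1}+x_{t-1}+\sigma\epsilon_i$ for $N$ new perturbations $\epsilon_i$. The rewards are the negated losses. From their z-scores $Z_i$, ES forms

$$
v_t=\frac{\alpha_k}{N}\sum_{i=1}^NZ_i\epsilon_i,\qquad \sum_iZ_i=0,\quad \sum_iZ_i^2=N .
$$

If all rewards coincide, any fixed $Z$ satisfying these two identities is used. We consider two updates:

$$
\text{plain:}\quad x_t=x_{t-1}+\frac{v_t}{T},\qquad\qquad
\text{anchored:}\quad x_t=(1-\eta_t)x_{t-1}+\eta_tv_t .
$$

Here $\eta_t=1/(t+T_0)$ and $T_0=T/\sqrt K$. The phase ends at $\theta_k=\theta_{k-1}+x_T$. Plain ES is the update studied by Hoy et al., with learning rate $\alpha_k/T$.

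We take $\sigma=r^{-2}$ and round losses to the nearest multiple of $r^{-4}$ in $[0,r^3]$. All perturbations in the run are mutually orthonormal; Remark 1 treats Gaussian perturbations. Our results for ES assume

$$
d\ge Kq,\qquad b\ge8\log_2r,\qquad 2\le N\le r. \tag{2}
$$

The population size enters through $c_N=\mathbb E[\chi_{N-1}]/\sqrt N$, where $\chi_{N-1}$ is the norm of a standard Gaussian vector in $\mathbb R^{N-1}$. We have $c_N\to1$ and $c_{30}^2\approx0.950$.

## 4 Main Results

### 4.1 ES attains the optimal loss

Define

$$
h(\mu)=\int\frac{s\mu}{s+\mu}\,d\nu(s)\quad(\mu>0),\qquad h(\mu)=0\quad(\mu\le0).
$$

This function is nondecreasing and 1-Lipschitz, with values in $[0,1]$. Hence the equation

$$
p(t)=\kappa+t+\int_t^1h\big(\lambda p(u)\big)\,du,\qquad 0\le t\le1, \tag{3}
$$

has a unique solution. It is positive, nondecreasing in $t$, and continuous in $(\lambda,\kappa)$. Set

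$$
\mathcal E^*_\kappa(\lambda)=\int_0^1h\big(\lambda p(t)\big)\,dt=p(0)-\kappa .
$$

**Theorem 1 (Capacity law).** *Consider the model of Section 3 in the limit (1).*

*(a) For every sequence of learners and every sequence of dimensions $d$,*

$$
\liminf\ \mathbb E\,\mathcal E(\hat\theta)\ \ge\ \mathcal E^*_\kappa(\lambda).
$$

*(b) Assume (2) and $c_N\to c$. With the deterministic step sizes (9) below, anchored ES satisfies*

$$
\limsup\ \mathbb E\,\mathcal E(\theta_K)\ \le\ \mathcal E^*_\kappa(\lambda/c^2).
$$

*In particular, if $N\to\infty$, anchored ES is asymptotically optimal among all learners.*

The step sizes use the number of tasks and the curvature spectrum. They do not use the matrices $U_k$ or the targets.

### 4.2 Equal curvatures give closed forms

**Theorem 2 (Partial and complete fitting).** *Assume (1) and (2), with $\Lambda=I$, $\kappa=0$ and $N\to\infty$.*

*(a) The optimal limiting score is*

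$$
\mathcal E_0^*(\lambda)=\frac{\sqrt{1+\lambda^2}-1}{\lambda},
$$

*and plain ES with the step sizes (9) attains it.*

*(b) Every sequence of learners attaining this score has*

$$
\liminf\ \mathbb E\|\hat\theta\|^2\ \ge\ \frac{1+\lambda}{\sqrt{1+\lambda^2}}-1 .
$$

*The ES of part (a) meets this bound with equality.*

*(c) Plain ES with $c_N^2\alpha_k^2=r(1+\|\theta_{k-1}\|^2)$ fits each task completely, in the sense that $\mathbb EL_k(\theta_k)=o(r)$. Its expected final score tends to*

$$
e^\lambda-\frac{e^\lambda-1}{\lambda}.
$$

Inverting part (a), the number of tasks that can be held at average relative loss $\varepsilon\in(0,1)$ is

$$
K\sim\frac{2\varepsilon}{1-\varepsilon^2}\cdot\frac qr .
$$

Table 1 compares the two schedules. Beyond $\lambda=1$, complete fitting is worse than not training at all.

**Table 1.** Limiting scores for equal curvatures. The base model has score 1.

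| Load $\lambda$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Best learner, and tuned ES | 0.050 | 0.236 | 0.414 | 0.618 | 0.781 |
| ES fitting each task completely | 0.053 | 0.351 | 1 | 4.19 | 41.2 |

### 4.3 Gradients, individual outputs and replay each escape the law

Take $\Lambda=I$, $\kappa=0$ and $d\ge q$, and write $n=Kr$. The following standard computations show that each restriction on the learner matters.

**Gradients.** Gradient descent run to convergence on task $k$ moves by $-U_k^\top(U_kU_k^\top)^{-1}(U_k\theta-y_k)$. As $d\to\infty$ with $K,r$ fixed, $U_jU_k^\top/d\to\delta_{jk}I$. All final losses therefore tend to zero in probability, and $\|\theta\|^2\sim n/d$.

**Individual outputs.** Suppose an evaluation returns the whole vector $U_k\theta$. The learner can evaluate every task on the same $q$ orthonormal vectors and solve the joint least-squares problem in their span. This projects the stacked targets onto a uniformly random subspace of $\mathbb R^n$ of dimension $\min(q,n)$. The expected score tends to $(1-1/\lambda)_+$, which is zero for $\lambda\le1$.

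**Replay.** Suppose the $q$ evaluations of each task can be made at any time. Let $\xi\in\mathbb R^n$ be the stacked residual. Let $g\sim\mathcal N(0,I_n)$ be the image of a new orthonormal direction $e$ under the stacked Jacobian. Evaluating all tasks at $\theta\pm e$ reveals $\langle g,\xi\rangle$. A step of $-\langle g,\xi\rangle e/(n+2)$ then multiplies $\mathbb E\|\xi\|^2$ by $1-1/(n+2)$. After $\lfloor q/2\rfloor$ steps the expected score tends to $e^{-1/(2\lambda)}$. Rounding each loss to within $1/n$ changes the final residual by only $o(\sqrt n)$ in $L^2$. For small $\lambda$, this score is exponentially smaller than the replay-free optimum, which is about $\lambda/2$.

## 5 Theoretical Interpretation

Formal statements of the following steps are in Appendix A, and proofs are in Appendix B.

**The price of drift.** With $q$ evaluations, a learner sees a task along at most $q$ directions. Shifting the task's outputs by a chosen vector $z$ then requires a squared displacement of about $\|z\|^2/q$. This displacement adds noise to the outputs of every other task.

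Equation (3) gives the cost $p(t)$ of one unit of squared displacement after a fraction $t$ of the tasks. Held-out tasks contribute $\kappa$. Earlier tasks cannot respond to the noise and contribute $t$. Later tasks can partly correct it and contribute the integral. Each task should therefore be fitted with ridge penalty $\mu=\lambda p(t)$. For equal curvatures and $\kappa=0$, this removes only the fraction $(1+\lambda^2+2\lambda t)^{-1/2}$ of its residual.

**Why memory does not help.** A learner could lower the price by moving in directions that earlier tasks are known to ignore. Identifying one such direction takes on the order of $r$ bits per earlier task, and each task supplied at most $qb$ bits. The learner can thus know only $O(qb/r)=o(q)$ cheap directions. These are too few to matter next to the $q$ directions that it probes for a new task.

**Why ES is enough.** The z-score gives $v_t$ a fixed length, and its mean effect on the outputs points down the gradient. With anchored decay, ES is then a stochastic Frank–Wolfe method on a ball in output space. It reaches the best output shift of a given size. Its generations receive equal weight and are mutually orthogonal, so for large $N$ it uses the smallest displacement that this shift allows.

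## 6 Discussion

In this model, no redesign of a replay-free scalar-reward optimizer improves on tuned ES to leading order. Holding the average loss fixed requires the evaluations per task to grow linearly with the number of tasks. The advantage of partial fitting agrees qualitatively with the finding of Hoy et al. that shorter ES runs retain more. Section 4.3 indicates where larger gains are available: in replay, and in keeping individual outputs instead of averaging them into one reward.

The results have limits. The tasks are quadratic and have independent Jacobians, so they exhibit neither transfer nor feature learning. The theorems are asymptotic, and we make no quantitative claim about experiments with four tasks. The lower bound requires $b=o(r)$. Whether it holds for infinitely precise scalar rewards remains open.

## Appendix A: Theoretical Results

We work throughout in the limit (1). Constants $C$ do not depend on $K,r,q,b,d,N$ or the learner. Write

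$$
h_r(\mu)=\frac1r\sum_a\frac{s_a\mu}{s_a+\mu},\qquad h_r'(\mu)=\frac1r\sum_a\frac{s_a^2}{(s_a+\mu)^2}.
$$

These functions take values in $[0,1]$ and converge to $h$ and $h'$ uniformly on compact subsets of $(0,\infty)$.

For the lower bound we fix the seed, so the learner is deterministic and has finitely many possible transcripts. All estimates are uniform in the learner, so they can be averaged over the seed. Let $\mathcal F_k$ be generated by the answers in the first $k$ phases. Define

$$
m_k=\mathbb E[\hat\theta\mid\mathcal F_k],\qquad \Delta_k=m_k-m_{k-1},\qquad W_k=\mathbb E[U_k^\top\Lambda U_k\mid\mathcal F_k],\qquad \Omega_j=\sum_{k\le j}W_k .
$$

### A.1 Decomposition of the final loss

**Proposition 1 (Fit and interference).** *For every learner,*

$$
\mathbb E\sum_kL_k(\hat\theta)=\sum_k\mathbb E\big[L_k(m_k)+\Delta_k^\top\Omega_{k-1}\Delta_k\big].
$$

### A.2 Few directions are known to be cheap

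**Proposition 2 (Cheap directions).** *Fix $\delta\in(0,1)$ and let $D=\lceil32Sqb/(\delta^2r)\rceil$, so that $D=o(Kr)$. With probability at least $1-(2K/\delta)e^{-Kqb}$, for every $j\le K$ the matrix $\Omega_j$ has fewer than $D$ eigenvalues below $(j-\delta K)r$.*

### A.3 The cost of fitting one task

**Proposition 3 (One phase).** *Let $L$ be a new task and let $m\in\mathbb R^d$ be fixed. Let $A\succeq f_0I$ be a fixed matrix with fewer than $D$ eigenvalues below $f_1$, where $f_0,f_1>0$. Let $\Delta$ be a function of the answers to $q$ adaptive evaluations of $L$, with $\mathbb E\Delta=0$. Then*

$$
\mathbb E\big[L(m+\Delta)+\Delta^\top A\Delta\big]\ge r\,h_r(\mu)\,(1+\|m\|^2),\qquad \frac1\mu=\frac q{f_1}+\frac{D+2}{f_0}.
$$

### A.4 No direction is known to be free

**Proposition 4 (Coercivity).** *For every $\varepsilon>0$ there is $c_0>0$ such that, for every learner, $\Omega_K\succeq c_0Kr\,I$ with probability at least $1-\varepsilon-o(1)$.*

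### A.5 One phase of ES

**Proposition 5 (ES finds the best shift of a given size).** *Assume (2). Consider phase $k$ of anchored ES with deterministic step sizes, or of plain ES if $\Lambda=I$. Put $\rho=c_N\alpha_k$ and $\zeta=U_k\theta_{k-1}-y_k$. If $\|\theta_{k-1}\|\le C$ and $\rho^2\le Cr$, then, uniformly in $k$,*

$$
\mathbb EL_k(\theta_k)\le\mathbb E\min_{\|z\|\le\rho}\|\zeta+z\|_\Lambda^2+o(r),\qquad \|\theta_k-\theta_{k-1}\|^2\le\frac{\rho^2}{c_N^2NT}.
$$

*The last norm is deterministic, and equality holds for plain ES.*

**Remark 1 (Gaussian perturbations).** Suppose the perturbations are independent $\mathcal N(0,I_d/d)$ vectors, and let $d\to\infty$ before taking the limit (1). Their Gram matrix tends to the identity, so the joint law of the vectors $U_k\epsilon_i$ converges in total variation to its law in the orthonormal case. The coefficients of $\theta_K$ on the perturbations are bounded functions of these vectors. The scores are therefore uniformly integrable, and their expectations converge. The guarantees for ES carry over in this order of limits.

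## Appendix B: Detailed derivations of theoretical results

We use three standard facts.

- **Gaussian conditioning.** Let $U$ be a standard Gaussian matrix. Let $e_0,e_1,\dots$ be mutually orthogonal vectors of norm one or zero, each chosen from the earlier observations $Ue_i$. Given those observations, $Ue_t$ is standard Gaussian if $e_t\ne0$. The restriction of $U$ to the orthogonal complement of the observed directions remains standard Gaussian. This follows by induction from rotation invariance.
- **Lower tail** (Laurent and Massart, 2000, Lemma 1). For weights $a_i\ge0$ and independent standard Gaussians $g_i$, we have $\mathbb P\big(\sum_ia_i(g_i^2-1)\le-t\big)\le\exp\big(-t^2/(4\sum_ia_i^2)\big)$.
- **Singular values** (Davidson and Szarek, 2001, Theorem II.13). All singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

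### B.1 Proof of Proposition 1

A transcript determines all queries and rounding rules. The event that it occurs therefore has the form $\bigcap_k\{U_k\in B_k\}$, where $B_k$ depends only on the first $k$ phases of the transcript. Since the $U_k$ are independent, $U_k$ has the same conditional law given $\mathcal F_K$ as given $\mathcal F_k$.

Thus $\theta\mapsto\mathbb E[L_k(\theta)\mid\mathcal F_K]$ is an $\mathcal F_k$-measurable quadratic polynomial with quadratic part $W_k$. Expand it at $\hat\theta=m_k+\sum_{l>k}\Delta_l$. The $\Delta_l$ are bounded martingale differences, so the linear terms and cross terms have mean zero. This gives

$$
\mathbb EL_k(\hat\theta)=\mathbb EL_k(m_k)+\sum_{l>k}\mathbb E\,\Delta_l^\top W_k\Delta_l .
$$

Sum over $k$. ∎

### B.2 Proof of Proposition 2

Call a transcript $\tau$ of the first $j$ phases *bad* if $\Omega_j$ has at least $D$ eigenvalues below $(j-\delta K)r$. This requires $j>\delta K$. Fix a bad $\tau$, and let $P$ project onto $D$ corresponding eigenvectors. With $P$ held fixed, set

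$$
X=\sum_{k\le j}\operatorname{tr}(PU_k^\top\Lambda U_k)\ge0 .
$$

Without conditioning, $X$ is a weighted sum of squares of independent standard Gaussians. Its mean is $jrD$, and its squared weights sum to at most $SKrD$. For the event $B=\{X\le(j-\delta K/2)rD\}$, the lower tail bound gives

$$
\mathbb P(B)\le\exp\Big(-\frac{\delta^2KrD}{16S}\Big)\le e^{-2Kqb}.
$$

On the other hand, $\mathbb E[X\mid\tau]=\operatorname{tr}(P\Omega_j)\le(j-\delta K)rD$, by the product structure in B.1. Markov's inequality gives

$$
\mathbb P(B\mid\tau)\ge1-\frac{j-\delta K}{j-\delta K/2}\ge\frac\delta2 .
$$

Hence $\mathbb P(\tau)\le(2/\delta)e^{-2Kqb}$. There are at most $K2^{Kqb}$ pairs $(j,\tau)$, and a union bound finishes the proof. ∎

### B.3 Proof of Proposition 3

Write $L(\theta)=\|U\theta-y\|_\Lambda^2$, and put

$$
\zeta=Um-y,\qquad \gamma_a=\frac{s_a\mu}{s_a+\mu},\qquad \psi_a=\gamma_a\zeta_a .
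$$

Then $\mathbb E\zeta_a^2=1+\|m\|^2$. Indices with $s_a=0$ contribute nothing and are omitted from the sums. The inequality $s_az^2\ge2\psi_az-\psi_a^2/s_a$ gives

$$
L(m+\Delta)\ge\sum_a\Big(2\gamma_a-\frac{\gamma_a^2}{s_a}\Big)\zeta_a^2+2\langle U^\top\psi,\Delta\rangle. \tag{4}
$$

**The visible part of $U^\top\psi$.** Choose a unit vector $e_0$ with $m=\|m\|e_0$. Apply Gram–Schmidt to $e_0$ followed by the queries, obtaining $e_1,\dots,e_q$. Set $e_t=0$ when a query adds no new direction. Each $e_t$ is determined by $Ue_0,\dots,Ue_{t-1}$. The vector $\psi$ is determined by $Ue_0$, and $\Delta$ is determined by $Ue_0,\dots,Ue_q$.

Let $X_t=\langle\psi,Ue_t\rangle$. Gaussian conditioning and $\mathbb E\Delta=0$ give

$$
\mathbb E\langle U^\top\psi,\Delta\rangle=\mathbb E\langle\omega,\Delta\rangle,\qquad \omega=(X_0-\mathbb EX_0)e_0+\sum_{t=1}^qX_te_t .
$$

**Its size.** The summands of $\omega$ are martingale differences. For $t\ge1$ with $e_t\ne0$, the conditional variance of $X_t$ is $\|\psi\|^2$. For $t=0$, write $g=Ue_0$, so that $X_0=\sum_a\gamma_a(\|m\|g_a^2-y_ag_a)$. Hence

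$$
\operatorname{Var}X_0=\sum_a\gamma_a^2(2\|m\|^2+1)\le2\,\mathbb E\|\psi\|^2 .
$$

We have $A^{-1}\preceq I/f_0$, and also $A^{-1}\preceq I/f_1+P/f_0$ for a projection $P$ of rank less than $D$. Since the $e_t$ are orthogonal,

$$
\mathbb E\,\omega^\top A^{-1}\omega\le\Big(\frac2{f_0}+\frac q{f_1}+\frac D{f_0}\Big)\mathbb E\|\psi\|^2=\frac{\mathbb E\|\psi\|^2}{\mu}.
$$

**Completing the square.** We have $2\langle\omega,\Delta\rangle+\Delta^\top A\Delta\ge-\omega^\top A^{-1}\omega$. Together with (4), this yields

$$
\mathbb E\big[L(m+\Delta)+\Delta^\top A\Delta\big]\ge(1+\|m\|^2)\sum_a\Big[2\gamma_a-\gamma_a^2\Big(\frac1{s_a}+\frac1\mu\Big)\Big].
$$

The last sum equals $\sum_a\gamma_a=rh_r(\mu)$. ∎

### B.4 Proof of Proposition 4

Let $j=\lfloor K/2\rfloor$ and $\Omega'=\Omega_K-\Omega_j$. Let $V$ be the span of the eigenvectors of $\Omega_j$ with eigenvalue below $Kr/4$. Proposition 2 with $\delta=1/8$ shows that $\dim V<D=o(Kr)$ with probability $1-o(1)$.

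**Lower bound on $V$.** At least $r/(2S)$ of the curvatures are at least $1/2$. The corresponding rows of the matrices $U_k$, $k>j$, number at least $Kr/(4S)$ and are independent of $V$. By the singular value bound, with probability $1-o(1)$,

$$
\sum_{k>j}\|U_k\theta\|_\Lambda^2\ge\frac{Kr}{16S}\|\theta\|^2\qquad\text{for all }\theta\in V .
$$

By Markov's inequality, this event has conditional probability at least $1/2$ given $\mathcal F_K$, except with probability $o(1)$. In that case

$$
\theta^\top\Omega'\theta\ge\frac{Kr}{32S}\|\theta\|^2\qquad\text{for all }\theta\in V. \tag{5}
$$

**Upper bound everywhere.** Let $P_k$ project onto the span of the queries in phase $k$. Let $\hat U$ be the $Kr\times d$ matrix obtained by stacking the $U_kP_k$. Condition on the full vectors $U_k\theta$ at all queries, which determine the transcript. The conditional mean of $U_k^\top U_k$ is then $(U_kP_k)^\top U_kP_k+r(I-P_k)$. By Jensen's inequality,

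$$
\mathbb E\|\Omega'\|\le S\big(\mathbb E\|\hat U\|^2+Kr\big).
$$

We bound $\|\hat U\|$ by the method of mixtures, as in Abbasi-Yadkori et al. (2011). Fix a unit vector $u=(u_1,\dots,u_K)\in\mathbb R^{Kr}$. By Gaussian conditioning, $Y=\hat U^\top u$ is a sum of conditionally Gaussian martingale differences. Their conditional covariances sum to $\Gamma=\sum_k\|u_k\|^2P_k$, which satisfies $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le q$.

For every fixed $g\in\mathbb R^d$ we therefore have $\mathbb E\exp(\langle g,Y\rangle-g^\top\Gamma g/2)=1$. Averaging over $g\sim\mathcal N(0,I_d)$ gives

$$
\mathbb E\Big[\det(I+\Gamma)^{-1/2}\exp\big(\tfrac12Y^\top(I+\Gamma)^{-1}Y\big)\Big]=1,
$$

and so $\mathbb Ee^{\|Y\|^2/4}\le e^{q/2}$. Take a $1/2$-net of the unit sphere with at most $5^{Kr}$ points. The norm $\|\hat U\|$ is at most twice the maximum of $\|Y\|$ over this net. Hence $\mathbb E\|\hat U\|^2\le16(Kr\log5+q/2)$. It follows that $\|\Omega'\|\le CKr/\varepsilon$ with probability at least $1-\varepsilon$.

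**Combining the bounds.** Split any $\theta$ as $\theta_V+\theta_\perp$, and put $M=(\theta^\top\Omega_K\theta/(Kr))^{1/2}$. The definition of $V$ gives $\|\theta_\perp\|\le2M$. By (5) and the triangle inequality for the seminorm defined by $\Omega'$,

$$
(32S)^{-1/2}\|\theta_V\|\le M+\sqrt{C/\varepsilon}\,\|\theta_\perp\| .
$$

Thus $\|\theta\|$ is at most a constant multiple of $M$, with the constant depending on $\varepsilon$. ∎

### B.5 Proof of Theorem 1(a)

**The case $\kappa>0$.** Fix $0<\delta<\min(1,\kappa/2)$. Replace the output by $0$ whenever the conclusion of Proposition 2 fails. Since $\mathcal E(0)=1$ and $\mathcal E\ge0$, this raises the expected score by at most $o(1)$. Let $m_k$ and $\Delta_k$ refer to the modified output.

Define deterministic numbers backward from $k=K$:

$$
H_k=\kappa K+\sum_{l>k}h_r(\mu_l),\qquad \frac1{\mu_k}=\frac{q}{r(k-1-\delta K+H_k)}+\frac{D+2}{\kappa Kr}.
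$$

Condition on $\mathcal F_{k-1}$, of which $U_k$ is independent. If $\Omega_{k-1}$ satisfies the eigenvalue bound of Proposition 2, apply Proposition 3 with

$$
A=\Omega_{k-1}+rH_kI,\qquad f_0=\kappa Kr,\qquad f_1=r(k-1-\delta K+H_k).
$$

Otherwise $m_{k-1}=\Delta_k=0$, and the same inequality holds because $h_r\le1$. Taking expectations,

$$
\mathbb E\big[L_k(m_k)+\Delta_k^\top\Omega_{k-1}\Delta_k\big]+rH_k\,\mathbb E\|\Delta_k\|^2\ge r\,h_r(\mu_k)\big(1+\mathbb E\|m_{k-1}\|^2\big). \tag{6}
$$

Martingale orthogonality gives $\mathbb E\|m_j\|^2\ge\sum_{k\le j}\mathbb E\|\Delta_k\|^2$ for every $j$. Since $m_K=\hat\theta$,

$$
\sum_kH_k\,\mathbb E\|\Delta_k\|^2\le\kappa K\,\mathbb E\|\hat\theta\|^2+\sum_kh_r(\mu_k)\,\mathbb E\|m_{k-1}\|^2 .
$$

Sum (6) over $k$, and use this inequality and Proposition 1. The terms in $\|m_{k-1}\|^2$ cancel, leaving

$$
\mathbb E\,\mathcal E(\hat\theta)\ge\frac1K\sum_kh_r(\mu_k).
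$$

It remains to evaluate the right side. The quantities $(k-1-\delta K+H_k)/K$ lie in $[\kappa/2,\kappa+1]$, and $D=o(Kr)$. Hence, uniformly in $k$,

$$
\frac{\mu_k}{\lambda}=\kappa-\delta+\frac kK+\frac1K\sum_{l>k}h(\mu_l)+o(1).
$$

By (3), the numbers $\lambda p(k/K)$ satisfy the same relation with $\delta=0$. Since $h$ is 1-Lipschitz, the discrete Grönwall inequality gives $|\mu_k-\lambda p(k/K)|\le\lambda e^\lambda\delta+o(1)$. Therefore

$$
\liminf\mathbb E\,\mathcal E(\hat\theta)\ge\mathcal E^*_\kappa(\lambda)-\lambda e^\lambda\delta .
$$

Let $\delta\to0$.

**The case $\kappa=0$.** Let $J$ be the learner's expected score, and fix $\varepsilon>0$. Let $\theta'$ equal $\hat\theta$ on the event of Proposition 4, and $0$ otherwise. Its expected score is at most $J+\varepsilon+o(1)$. Moreover,

$$
c_0Kr\,\mathbb E\|\theta'\|^2\le\mathbb E\,\hat\theta^\top\Omega_K\hat\theta=\mathbb E\sum_k\|U_k\hat\theta\|_\Lambda^2\le2Kr(J+1).
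$$

Apply the first case to $\theta'$ with a weight $\kappa'>0$:

$$
J+\varepsilon+\frac{2\kappa'}{c_0}(J+1)\ge\mathcal E^*_{\kappa'}(\lambda)-o(1).
$$

Take the lower limit, then let $\kappa'\to0$, and then let $\varepsilon\to0$. ∎

### B.6 Proof of Proposition 5

The vectors $v_t$ are mutually orthogonal and have squared norm $\alpha_k^2/N$. Anchored ES has $x_t=\sum_{i\le t}v_i/(t+T_0)$, and plain ES has $x_t=\sum_{i\le t}v_i/T$. This proves the statements about the displacement.

Put $\varphi(z)=\|\zeta+z\|_\Lambda^2$, $z_t=U_kx_t$ and $u_t=U_kv_t$. Let $G_t$ be the $r\times N$ matrix with columns $U_k\epsilon_i$ in generation $t$. It is standard Gaussian, and independent of $\zeta$ and of earlier generations. Write $\mathbb E_t$ for expectation given these.

We have $\|u_t\|\le\alpha_k\|G_t\|/\sqrt N$, where $\alpha_k^2\le Cr$ and $N\le r$. Each $z_t$ is a combination of $u_1,\dots,u_t$ with nonnegative weights summing to at most one. So for each fixed $m\ge1$,

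$$
\mathbb E\|u_t\|^m+\mathbb E\|z_t\|^m\le C_m\big(r/\sqrt N\big)^m. \tag{7}
$$

**One generation.** Write $\nabla=\nabla\varphi(z_{t-1})$ and $g=G_t^\top\nabla$. Conditionally, $g$ has independent $\mathcal N(0,\|\nabla\|^2)$ entries. Let $\tilde g_i$ be the rounded loss of candidate $i$, minus $\varphi(z_{t-1})$, divided by $\sigma$. Then

$$
\tilde g_i-g_i=\sigma\|U_k\epsilon_i\|_\Lambda^2+\frac{\text{rounding error}}{\sigma}.
$$

By (7), a candidate's loss $\ell$ satisfies $\mathbb E\ell^{14}\le Cr^{28}$. Hence $\mathbb E[\ell^2\mathbf 1\{\ell>r^3\}]\le Cr^{-8}$. The rounding error, including overflow, is thus $O(r^{-4})$ in $L^2$, and $\mathbb E\|\tilde g-g\|\le C\sqrt N/r$.

The vector $Z/\sqrt N$ minimizes $\langle\cdot,\tilde g\rangle$ over unit vectors with coordinate sum zero. With $\bar g$ the mean of the $g_i$, it follows that

$$
\langle Z,g\rangle/\sqrt N\le-\|g-\bar g\mathbf 1\|+2\|\tilde g-g\| .
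$$

Conditionally, $\|g-\bar g\mathbf 1\|$ is distributed as $\|\nabla\|\chi_{N-1}$. Since $\langle\nabla,u_t\rangle=\alpha_k\langle Z,g\rangle/N$,

$$
\mathbb E_t\langle\nabla,u_t\rangle\le-\rho\|\nabla\|+\mathrm{err}_t,\qquad \mathrm{err}_t\ge0,\quad \mathbb E\,\mathrm{err}_t\le C. \tag{8}
$$

**Anchored ES.** Let $\varphi^*=\min_{\|z\|\le\rho}\varphi(z)$. Convexity gives

$$
\varphi^*\ge\varphi(z_{t-1})-\rho\|\nabla\|-\langle\nabla,z_{t-1}\rangle .
$$

Since $z_t=z_{t-1}+\eta_t(u_t-z_{t-1})$, we also have

$$
\varphi(z_t)\le\varphi(z_{t-1})+\eta_t\langle\nabla,u_t-z_{t-1}\rangle+S\eta_t^2\|u_t-z_{t-1}\|^2 .
$$

Combining these with (7) and (8), the gap $R_t=\mathbb E[\varphi(z_t)-\varphi^*]$ satisfies

$$
R_t\le(1-\eta_t)R_{t-1}+C\eta_t+C\eta_t^2r^2/N .
$$

Multiply by $t+T_0$ and sum over $t$. Using $R_0\le Cr$, $\eta_t\le1/T_0$ and $NT\sim Kr/\lambda$, we obtain

$$
R_T\le C\Big(\frac{rT_0}{T}+1+\frac{r^2}{NT_0}\Big)=O\Big(1+\frac r{\sqrt K}\Big)=o(r).
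$$

**Plain ES with $\Lambda=I$.** Put

$$
\xi_t=\zeta+z_t,\qquad \beta_t=(\|\zeta\|-\rho t/T)_+,\qquad \Psi_t=(\|\xi_t\|-\beta_t)_+^2 .
$$

For $\beta\ge0$, the function $(\|\xi\|-\beta)_+^2$ is twice the squared distance from $(\xi,\beta)$ to the convex cone $\{\|\xi\|\le\beta\}$. Its gradient is therefore 4-Lipschitz, and

$$
\Psi_t\le\Psi_{t-1}+\frac{2\sqrt{\Psi_{t-1}}}{T}\Big(\frac{\langle\xi_{t-1},u_t\rangle}{\|\xi_{t-1}\|}+\rho\Big)+\frac{2(\|u_t\|^2+\rho^2)}{T^2}.
$$

The middle term is read as zero when $\Psi_{t-1}=0$. Here $\nabla=2\xi_{t-1}$ and $\sqrt{\Psi_{t-1}}\le\|\xi_{t-1}\|$, so by (8) its conditional mean is at most $\mathrm{err}_t/T$. Since $\Psi_0=0$,

$$
\mathbb E\Psi_T\le C+\frac{Cr^2}{NT}=o(r).
$$

Finally, $\|\xi_T\|\le\beta_T+\sqrt{\Psi_T}$, where $\beta_T^2=\varphi^*$ has mean $O(r)$. Cauchy–Schwarz gives the claim. ∎

### B.7 Proof of Theorem 1(b)

**Step sizes.** Let $\lambda'=\lambda/c^2$, and let $p$ solve (3) with $\lambda'$ in place of $\lambda$. Starting from $w_0=1$, define

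$$
\mu_k=\lambda'p(k/K),\qquad \rho_k^2=r\,w_{k-1}h_r'(\mu_k),\qquad \alpha_k=\frac{\rho_k}{c_N},\qquad w_k=w_{k-1}+\frac{\rho_k^2}{c_N^2NT}. \tag{9}
$$

Since $h_r'\le1$ and $Kr/(c_N^2NT)\to\lambda'$, the $w_k$ are bounded. Increments from different phases are orthogonal, so $1+\|\theta_k\|^2\le w_k$. Proposition 5 therefore applies in every phase.

**Loss at the end of a phase.** The residual $\zeta$ at the start of phase $k$ has law $\mathcal N(-y_k,\|\theta_{k-1}\|^2I)$. Consider the ridge shift $z^*=-\Lambda(\Lambda+\mu_kI)^{-1}\zeta$. It satisfies $\mathbb E\|z^*\|^2\le\rho_k^2$ and

$$
\mathbb E\|\zeta+z^*\|_\Lambda^2\le w_{k-1}\sum_a\frac{s_a\mu_k^2}{(s_a+\mu_k)^2}=r\,w_{k-1}\big(h_r(\mu_k)-\mu_kh_r'(\mu_k)\big).
$$

The norm $\|z^*\|$ is a 1-Lipschitz function of $\zeta$, and its mean is at most $\rho_k$. The Gaussian Poincaré inequality gives

$$
\mathbb E(\|z^*\|-\rho_k)_+^2\le\operatorname{Var}\|z^*\|\le\|\theta_{k-1}\|^2\le C .
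$$

Projecting $z^*$ onto the ball of radius $\rho_k$ thus changes the expected loss by $O(\sqrt r)$. By Proposition 5,

$$
\mathbb EL_k(\theta_k)\le r\,w_{k-1}\big(h_r(\mu_k)-\mu_kh_r'(\mu_k)\big)+o(r).
$$

**Later interference.** The run depends on $U_k$ only through its action on the perturbations of phases $1,\dots,k$. The vector $\theta_K-\theta_k$ is orthogonal to these. Given the run and that action, $U_k(\theta_K-\theta_k)$ is therefore a centered Gaussian vector with covariance $\|\theta_K-\theta_k\|^2I$. Hence

$$
\mathbb EL_k(\theta_K)=\mathbb EL_k(\theta_k)+r\|\theta_K-\theta_k\|^2,\qquad \|\theta_K-\theta_k\|^2\le w_K-w_k. \tag{10}
$$

**The limit.** Put $\mu(t)=\lambda'p(t)$, which is bounded away from zero. The recursion (9) is an Euler scheme for $w'=\lambda'h'(\mu)w$ with $w(0)=1$, and it converges uniformly to the solution. Consequently,

$$
\limsup\mathbb E\,\mathcal E(\theta_K)\le\int_0^1\big(h(\mu)-\mu h'(\mu)-1\big)w\,dt+(1+\kappa)w(1)-\kappa .
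$$

Equation (3) gives $p'=1-h(\mu)$, so $(pw)'=(1-h(\mu)+\mu h'(\mu))w$. The integral therefore equals $p(0)-p(1)w(1)$. Since $p(1)=1+\kappa$, the right side is $p(0)-\kappa=\mathcal E^*_\kappa(\lambda')$. ∎

### B.8 Proof of Theorem 2

For $\Lambda=I$ we have $h(\mu)=\mu/(1+\mu)$, so $p'=1/(1+\lambda p)$. For every $\kappa\ge0$ the solution is

$$
\big(1+\lambda p(t)\big)^2=(1+\lambda+\lambda\kappa)^2-2\lambda(1-t).
$$

In particular,

$$
\mathcal E^*_\kappa(\lambda)=\frac{\sqrt{(1+\lambda+\lambda\kappa)^2-2\lambda}-1}{\lambda}-\kappa. \tag{11}
$$

**(a)** Set $\kappa=0$ in (11). Proposition 5 covers plain ES when $\Lambda=I$, so the argument of B.7 applies to it unchanged.

**(b)** Apply Theorem 1(a) to the same learners with a weight $\kappa>0$. This gives

$$
\liminf\mathbb E\|\hat\theta\|^2\ge\frac{\mathcal E^*_\kappa(\lambda)-\mathcal E^*_0(\lambda)}{\kappa}.
$$

By (11), the right side tends to $(1+\lambda)/\sqrt{1+\lambda^2}-1$ as $\kappa\to0$. For plain ES, $\|\theta_K\|^2=w_K-1$. The equation for $w$ reads $w'=\lambda w/(1+\lambda^2+2\lambda t)$, so $w(1)=(1+\lambda)/\sqrt{1+\lambda^2}$.

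**(c)** Put $w_k=1+\|\theta_k\|^2$. These numbers are deterministic and satisfy

$$
w_k=\Big(1+\frac{r}{c_N^2NT}\Big)^k=e^{\lambda k/K}+o(1).
$$

In phase $k$ we have $\rho^2=rw_{k-1}=\mathbb E\|\zeta\|^2$. Hence $\mathbb E(\|\zeta\|-\rho)_+^2\le\operatorname{Var}\|\zeta\|\le C$, and Proposition 5 gives $\mathbb EL_k(\theta_k)=o(r)$. Equation (10) holds with $\|\theta_K-\theta_k\|^2=w_K-w_k$. The expected score therefore tends to

$$
\int_0^1\big(e^\lambda-e^{\lambda t}\big)\,dt=e^\lambda-\frac{e^\lambda-1}{\lambda}.\qquad ∎
$$
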